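# A Short Proof of the Relationship between Maximum Principle and Dynamic Programming for Stochastic Recursive Control with a $C^{1,2}$ Value Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Shi and Yu that relates the adjoint processes, the generalized Hamiltonian and the value function $V$ of a stochastic recursive control problem along an optimal trajectory. The coefficients are assumed continuous, and uniformly Lipschitz and continuously differentiable in the state variables; $V$ is assumed to be $C^{1,2}$. Both adjoint relations come from one Itô formula along a translate of the optimal state. The third space derivatives and the mixed derivative $V_{tx}$ required in the original proof are not needed.

## 1. Introduction

Nonlinear backward stochastic differential equations (BSDEs) go back to Pardoux and Peng [1]. They include the recursive utilities of Duffie and Epstein [2]; see El Karoui et al. [3]. For control problems whose cost is given by a BSDE, Peng established both a maximum principle [4] and a dynamic programming principle with its generalized Hamilton–Jacobi–Bellman (HJB) equation [5].

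The first method produces adjoint processes $(p,q,k)$ and the second a value function $V$. For classical costs and smooth $V$, the link between the two methods is described by Bensoussan [6] and by Yong and Zhou [7, Chapter 5, Theorem 4.1]. For recursive costs it is due to Shi [8] and to Shi and Yu [9, Theorem 5]. If $V\in C^{1,2}$, an optimal control maximizes the generalized Hamiltonian. If moreover $V\in C^{1,3}$ and $V_{tx}$ is continuous, then $p=qV_x$ and $k=q(V_{xx}\sigma+V_xf_z^\top)$ along the optimal trajectory.

Two lines of proof are closest to ours. The one in [9] starts from Peng's dynamic programming results and a martingale representation. It then differentiates the HJB equation in $x$, applies Itô's formula to $V_x$, cancels the third derivatives, and applies Itô's formula again to $qV_x$. Differentiating the HJB equation is still the method of recent accounts such as [10, Appendix D].

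The other line, begun by Zhou [11], was carried out for recursive costs by Nie et al. [12, 13]. It restarts the system from a perturbed state, estimates the remainders in the variational equations under conditional probabilities, and concludes by duality and dynamic programming. It applies to nonsmooth $V$ and gives $p=qV_x$ where $V$ is differentiable, but $k$ requires a further argument. For fully coupled systems, random coefficients and evolution equations, see [14], [15] and [16], respectively.

Here we translate the optimal state $\bar X$ by a constant vector $\varepsilon e$. The translated process has the same differential as $\bar X$, so no perturbed equation has to be solved. In Itô's formula for $q(s)V(s,\bar X(s)+\varepsilon e)$, one term is the HJB residual, which is nonnegative and vanishes at $\varepsilon=0$. It therefore contributes nothing to the derivative at $\varepsilon=0$, and the derivative of the other terms is the adjoint equation. This identifies $p$ and $k$ together, for $V\in C^{1,2}$ and under (H1)–(H3) below.

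Several ingredients are borrowed. That the optimal state minimizes the HJB residual is the central observation of [7, 9]. The linearization in Lemma 2 comes from the proof of the BSDE comparison theorem [3]. Lemma 3 is one half of Peng's HJB theorem [5]; that theorem is quoted in [9], and we prove the half we use to keep the paper self-contained. Replacing a missing derivative by translations is Nirenberg's difference quotient device from elliptic regularity. Our contribution is the argument in Section 3. The weaker hypothesis on $V$ is a by-product, which should also be obtainable by combining [12] with the $C^{0,1}$ chain rule of Gozzi and Russo [17].

Section 2 states the problem and proves the two lemmas. Section 3 proves the theorem, Section 4 gives a portfolio example, and Section 5 concludes.

*Notations.* Vectors and gradients are columns, $\langle\cdot,\cdot\rangle$ is the scalar product, and $\top$ denotes transposition. $S^2$ is the space of continuous adapted processes with $\mathbb E\sup_s|\xi(s)|^2<\infty$, and $H^2$ is the space of progressively measurable processes with $\mathbb E\int|\xi(s)|^2ds<\infty$. We write $V\in C^{1,2}$ if $V,V_t,V_x,V_{xx}$ are continuous on $[0,T]\times\mathbb R^n$. The constant $C$ may change from line to line.

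## 2. Problem Statement and Preliminaries

Let $W$ be a $d$-dimensional Brownian motion on a complete probability space, and let $(\mathcal F^t_s)_{s\ge t}$ be the augmented filtration of $W(\cdot)-W(t)$. Fix $T>0$ and a nonempty set $U\subset\mathbb R^m$. For $(t,x)\in[0,T)\times\mathbb R^n$, the state $(X,Y,Z)$ takes values in $\mathbb R^n\times\mathbb R\times\mathbb R^d$ and solves

$$
dX=b(s,X,u)\,ds+\sigma(s,X,u)\,dW,\qquad X(t)=x, \tag{1}
$$

$$
-dY=f(s,X,Y,Z,u)\,ds-\langle Z,dW\rangle,\qquad Y(T)=\phi(X(T)). \tag{2}
$$

Our first two assumptions are as follows.

**(H1)** $b$ and $\sigma$ are continuous, and Lipschitz in $x$ uniformly in $(s,u)$.

**(H2)** $f$ is continuous, and Lipschitz in $(x,y,z)$ uniformly in $(s,u)$; $\phi$ is Lipschitz.

The set $\mathcal U[t,T]$ of admissible controls consists of the $U$-valued, $(\mathcal F^t_s)$-progressively measurable processes with

$$
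\mathbb E\int_t^T\big(|b(s,0,u(s))|^2+|\sigma(s,0,u(s))|^2+|f(s,0,0,0,u(s))|^2\big)\,ds<\infty. \tag{3}
$$

Besides Itô calculus, we use two textbook facts; see [7, Chapters 1 and 7] and [3, Section 2].

**(F1)** On any subinterval of $[t,T]$, with square-integrable initial and terminal values, the equations in (1) and (2) have unique solutions $X,Y\in S^2$, $Z\in H^2$. Their norms are bounded in terms of (3) and the $L^2$ norms of these values. For a fixed control they are Lipschitz functions of these values, with a constant depending only on $T$ and the Lipschitz constants of the coefficients.

**(F2)** If an Itô process $\xi$ has deterministic initial value $\xi(t)$ and coefficients bounded by $C(1+|\xi|)$, then $\mathbb E\sup_{t\le s\le t+\delta}|\xi(s)-\xi(t)|^{2j}\le C_j\delta^j$ for $j\ge1$ and $t+\delta\le T$. Here $C_j$ depends only on $j,C,T,\xi(t)$.

Since $\mathcal F^t_t$ is trivial, the cost $J(t,x;u):=-Y(t)$ is a number.

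**Problem (RSOCP).** Find $\bar u\in\mathcal U[t,T]$ attaining

$$
V(t,x):=\inf_{u\in\mathcal U[t,T]}J(t,x;u). \tag{4}
$$

We set $V(T,\cdot):=-\phi$. By (F1), the functions $J(t,\cdot\,;u)$ have a common Lipschitz constant. Hence, if $V\in C^{1,2}$, then $V_x$ is bounded and $V$ has linear growth.

**Remark 1.** The hypotheses of [9] imply (H1), (H2) and (H3) below. Condition (3) is automatic when the coefficients have linear growth uniformly in $u$. When they are Lipschitz in $u$, it holds for all square-integrable controls. The proofs are unchanged if only such controls are admitted, because we construct controls only from constants and by finite pasting.

The generalized Hamiltonian is

$$
G(s,x,y,\xi,A,u):=\tfrac12\operatorname{tr}(\sigma^\top A\sigma)+\langle\xi,b\rangle+f(s,x,y,\sigma^\top\xi,u), \tag{5}
$$

with $b,\sigma$ evaluated at $(s,x,u)$. For $V\in C^{1,2}$, define the *residual*

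$$
\begin{aligned}
R(s,x,u)&:=V_t-G(s,x,-V,-V_x,-V_{xx},u)\\
&=V_t+\langle V_x,b\rangle+\tfrac12\operatorname{tr}(\sigma^\top V_{xx}\sigma)-f(s,x,-V,-\sigma^\top V_x,u).
\end{aligned} \tag{6}
$$

The generalized HJB equation reads $\inf_uR=0$. We need only $R\ge0$.

**Lemma 2.** *Assume (H1), (H2) and $V\in C^{1,2}$. Let $u\in\mathcal U[t,T]$ and $t<t_1\le T$. Let $X$ solve (1), and let $(Y,Z)$ solve the BSDE in (2) on $[t,t_1]$ with $Y(t_1)=-V(t_1,X(t_1))$. Put $D(s):=-Y(s)-V(s,X(s))$. Then there is a process $\Gamma>0$ such that*

$$
M(s):=\Gamma(s)D(s)+\int_t^s\Gamma(r)R(r,X(r),u(r))\,dr \tag{7}
$$

*is a martingale on $[t,t_1]$. It satisfies $\Gamma(t)=1$ and $d\Gamma=\Gamma(\lambda\,ds+\langle\mu,dW\rangle)$, with $\lambda,\mu$ bounded in terms of the Lipschitz constant of $f$.*

*Proof.* Put $\zeta:=-Z-\sigma^\top V_x$. Then $D\in S^2$ and $\zeta\in H^2$, because $V_x$ is bounded. Itô's formula and (6) give

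$$
dD=(\Delta-R)\,ds+\langle\zeta,dW\rangle,\qquad \Delta:=f(s,X,Y,Z,u)-f(s,X,-V,-\sigma^\top V_x,u).
$$

Set $(\lambda,\mu):=-\Delta\,(D,\zeta)/(D^2+|\zeta|^2)$, with the value $0$ where the denominator vanishes. By (H2) this pair is bounded and $\Delta=-\lambda D-\langle\mu,\zeta\rangle$. The product rule now yields $dM=\Gamma\langle\zeta+D\mu,dW\rangle$. As $\Gamma\in S^2$ and $\zeta+D\mu\in H^2$, the Burkholder–Davis–Gundy inequality shows that $M$ is a martingale. $\square$

**Lemma 3** (Peng's HJB inequality)**.** *Assume (H1), (H2) and $V\in C^{1,2}$. Then $R\ge0$ on $[0,T]\times\mathbb R^n\times U$.*

*Proof.* By continuity it suffices to consider $(t,x,v)$ with $t<T$. Apply Lemma 2 to the constant control $v$ and $t_1=t+\delta<T$.

The usual pasting argument gives $D(t)\ge0$, as follows. Take minimizing sequences of controls at time $t_1$ for a countable dense set of states, and list them together as $u_1,u_2,\dots$. By the common Lipschitz bound, $V_N:=\min_{i\le N}J(t_1,\cdot\,;u_i)$ decreases to $V(t_1,\cdot)$ everywhere. Let $u^N$ equal $v$ before $t_1$ and, from then on, the first $u_i$ attaining the minimum $V_N(X(t_1))$.

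Started from $\eta\in L^2(\mathcal F^t_{t_1})$, the control $u_i$ has backward value $-J(t_1,\eta;u_i)$ at time $t_1$. This follows from uniqueness when $\eta$ is simple, and from (F1) in general. Thus $u^N$ has backward value $-V_N(X(t_1))$ at time $t_1$, which tends to $Y(t_1)$ in $L^2$ by dominated convergence. By (F1), $V(t,x)\le J(t,x;u^N)\to-Y(t)$, that is, $D(t)\ge0$.

Let $\tau_0>0$ be the first time at which $|X-x|=1$, and put $\tau:=\tau_0\wedge t_1$. By (F2), $\mathbb P(\tau<t_1)\le C\delta^5$. Since $D(t_1)=0$, optional stopping in (7) and Hölder's inequality give

$$
\mathbb E\int_t^\tau\Gamma R\,ds=D(t)-\mathbb E[\Gamma(\tau)D(\tau)]
\ge-\|\Gamma(\tau)\|_{L^4}\|D(\tau)\|_{L^2}\,\mathbb P(\tau<t_1)^{1/4}\ge-C\delta^{5/4},
$$

where $C$ is independent of $\delta$ by (F1) and (F2). The process $R(s,X(s),v)$ is continuous and bounded up to $\tau_0$, and $\sup_{[t,t_1]}|\Gamma-1|\to0$ in $L^2$ as $\delta\downarrow0$. Dividing by $\delta$ and passing to the limit gives $R(t,x,v)\ge0$. $\square$

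The adjoint equation requires one more assumption.

**(H3)** $b,\sigma,\phi$ are continuously differentiable in $x$, and $f$ is continuously differentiable in $(x,y,z)$.

Let $\bar u$ be optimal, with state $(\bar X,\bar Y,\bar Z)$. A bar on a coefficient or its derivative means evaluation along $(s,\bar X,\bar Y,\bar Z,\bar u)$. The Hamiltonian is

$$
H(s,x,y,z,u,p,q,k):=\langle p,b(s,x,u)\rangle-qf(s,x,y,z,u)+\operatorname{tr}[\sigma(s,x,u)^\top k].
$$

Writing $\bar H_x(p,k):=H_x(s,\bar X,\bar Y,\bar Z,\bar u,p,q,k)$, the adjoint equation is

$$
\begin{aligned}
dq&=q\big(\bar f_y\,ds+\langle\bar f_z,dW\rangle\big),& q(t)&=1,\\
-dp&=\bar H_x(p,k)\,ds-k\,dW,& p(T)&=-\phi_x(\bar X(T))\,q(T).
\end{aligned} \tag{8}
$$

These equations are linear with bounded coefficients. They have a unique solution $(p,q,k)\in S^2\times S^2\times H^2$, with values in $\mathbb R^n\times\mathbb R\times\mathbb R^{n\times d}$, and $q>0$.

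## 3. Relationship between Maximum Principle and Dynamic Programming

The following statement contains both parts of [9, Theorem 5].

**Theorem 4.** *Assume (H1)–(H3) and $V\in C^{1,2}$. Let $\bar u$ be optimal for Problem (RSOCP) at $(t,x)\in[0,T)\times\mathbb R^n$, and let $(p,q,k)$ solve (8). Evaluate $V$ and its derivatives at $(s,\bar X(s))$. Then, almost surely,*

$$
V_t=G(s,\bar X,-V,-V_x,-V_{xx},\bar u)=\max_{u\in U}G(s,\bar X,-V,-V_x,-V_{xx},u)\quad\text{for a.e. } s\in[t,T], \tag{9}
$$

*and*

$$
\begin{aligned}
p(s)&=V_x\,q(s)&&\text{for all } s\in[t,T],\\
k(s)&=\big[V_{xx}\bar\sigma+V_x\bar f_z^{\top}\big]q(s)&&\text{for a.e. } s\in[t,T],
\end{aligned} \tag{10}
$$

*where*

$$
q(s)=\exp\Big\{\int_t^s\big(\bar f_y-\tfrac12|\bar f_z|^2\big)\,dr+\int_t^s\langle\bar f_z,dW\rangle\Big\}. \tag{11}
$$

*Moreover, $\bar Y=-V$ for all $s$ and $\bar Z=-\bar\sigma^\top V_x$ for a.e. $s$. Thus $\bar f_y,\bar f_z$ may be evaluated at $(s,\bar X,-V,-\bar\sigma^\top V_x,\bar u)$.*

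*Proof.* **Step 1: the residual vanishes along the optimal trajectory.** Apply Lemma 2 with $u=\bar u$ and $t_1=T$. Optimality means $D(t)=0$, and also $D(T)=0$. So $M(T)=\int_t^T\Gamma R\,ds$ has mean zero. By Lemma 3, $R(s,\bar X,\bar u)=0$ almost everywhere, and together with $R\ge0$ this is (9).

It follows that $M\equiv0$, hence $D\equiv0$, and the diffusion coefficient $-\bar Z-\bar\sigma^\top V_x$ of $D$ vanishes too. This proves the formulas for $\bar Y$ and $\bar Z$. Formula (11) solves the first equation in (8).

**Step 2: Itô's formula along a translate.** Fix a unit vector $e\in\mathbb R^n$. For $|\varepsilon|\le1$, a superscript $\varepsilon$ denotes evaluation at time $s$, state $\bar X(s)+\varepsilon e$ and control $\bar u(s)$. In particular,

$$
f^\varepsilon:=f\big(s,\bar X+\varepsilon e,-V^\varepsilon,-(\sigma^\varepsilon)^\top V_x^\varepsilon,\bar u\big).
$$

We have $d(\bar X+\varepsilon e)=\bar b\,ds+\bar\sigma\,dW$. Apply Itô's formula to $qV^\varepsilon$ and eliminate $V_t^\varepsilon$ by (6). The result is

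$$
d(qV^\varepsilon)=(qR^\varepsilon+A^\varepsilon)\,ds+\langle B^\varepsilon,dW\rangle, \tag{12}
$$

where $B^\varepsilon:=q(\bar\sigma^\top V_x^\varepsilon+V^\varepsilon\bar f_z)$ and

$$
A^\varepsilon:=q\Big\{\big[f^\varepsilon+\bar f_yV^\varepsilon+\langle\bar f_z,\bar\sigma^\top V_x^\varepsilon\rangle\big]
-\langle V_x^\varepsilon,b^\varepsilon-\bar b\rangle
-\tfrac12\operatorname{tr}\big[(\sigma^\varepsilon-\bar\sigma)^\top V_{xx}^\varepsilon(\sigma^\varepsilon+\bar\sigma)\big]\Big\}.
$$

Let $P$ and $K$ be the right-hand sides of (10), and let a prime denote the derivative in $\varepsilon$ at $0$. For almost every $(s,\omega)$,

$$
(qV^\varepsilon)'=\langle P,e\rangle,\qquad (B^\varepsilon)'=K^\top e,\qquad (A^\varepsilon)'=-\langle\bar H_x(P,K),e\rangle. \tag{13}
$$

The first two identities are immediate. For the third, write $b',\sigma'$ for the derivatives of $b^\varepsilon,\sigma^\varepsilon$. By Step 1 and the chain rule, the first bracket in $A^\varepsilon$ has derivative $\langle\bar f_x,e\rangle-\langle\bar f_z,\sigma'^\top V_x\rangle$. Each of the other two terms has a differentiable factor that vanishes at $\varepsilon=0$, so its remaining factors, including $V_{xx}^\varepsilon$, need only be continuous. Hence

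$$
\begin{aligned}
(A^\varepsilon)'&=q\big\{\langle\bar f_x,e\rangle-\langle\bar f_z,\sigma'^\top V_x\rangle-\langle V_x,b'\rangle-\operatorname{tr}(\sigma'^\top V_{xx}\bar\sigma)\big\}\\
&=q\langle\bar f_x,e\rangle-\langle P,b'\rangle-\operatorname{tr}(\sigma'^\top K),
\end{aligned}
$$

which is the third identity.

**Step 3: the residual drops out.** Integrate (12) over $[t,s]$, subtract the same identity for $\varepsilon=0$, in which $R^0=0$, and divide by $\varepsilon$. For each path, $q$ is bounded and the points $\bar X(r)+\varepsilon e$ stay in a compact set. By (H1), (H2) and $V\in C^{1,2}$, there is therefore a finite $c(\omega)$ with

$$
|A^\varepsilon-A^0|+|B^\varepsilon-B^0|\le c(\omega)\,|\varepsilon|\,(1+|\bar\sigma|).
$$

By dominated convergence, the difference quotients of $A^\varepsilon$ and $B^\varepsilon$ converge in $L^2(t,T)$ almost surely. Their Lebesgue and Itô integrals then converge in probability, and (13) gives the two-sided limit in probability

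$$
\lim_{\varepsilon\to0}\frac1\varepsilon\int_t^sqR^\varepsilon\,dr
=\Big\langle e,\;P(s)-P(t)+\int_t^s\bar H_x(P,K)\,dr-\int_t^sK\,dW\Big\rangle. \tag{14}
$$

Since $qR^\varepsilon\ge0$, the limit is nonnegative as $\varepsilon\downarrow0$ and nonpositive as $\varepsilon\uparrow0$. So it is zero. As $e$ and $s$ are arbitrary and the right-hand side is continuous in $s$, the pair $(P,K)$ satisfies the backward equation in (8). The terminal condition holds because $V(T,\cdot)=-\phi$.

**Step 4: uniqueness.** We do not yet know that $K\in H^2$, so we argue directly. Put $\pi:=p-P$ and $\kappa:=k-K$. Then $\pi\in S^2$, since $V_x$ is bounded, and the drift of $\pi$ is bounded by $C(|\pi|+|\kappa|)$. The drift of $|\pi|^2$ is thus at least

$$
|\kappa|^2-2C|\pi|(|\pi|+|\kappa|)\ge-C'|\pi|^2,\qquad C':=2C+C^2.
$$

So $\exp(C's)|\pi(s)|^2$ is a local submartingale with integrable supremum, and hence a submartingale. It is nonnegative and vanishes at $T$. Therefore $\pi\equiv0$, and then $\kappa=0$ almost everywhere. This is (10). $\square$

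## 4. An Application to Financial Portfolio Optimization

The following example has $V\in C^{1,2}$, while $V_{xxx}$ exists nowhere. Take $n=d=1$. An investor holds an amount $u\in U=[0,1]$ in a stock with drift $\theta$ and unit volatility, and the interest rate is zero. With a constant $\beta\ge0$, wealth and recursive utility satisfy

$$
dX=u(\theta\,ds+dW),\qquad -dY=-(\beta Y+\theta Z)\,ds-Z\,dW,\qquad Y(T)=\phi(X(T)).
$$

Choose $\phi$ so that $-\phi''$ is nonnegative, continuous, integrable and nowhere differentiable. Then $\phi$ is concave and Lipschitz, and (H1)–(H3) hold.

Let $\mathbb Q$ be the Girsanov measure under which $W(s)+\theta s$ is a Brownian motion. Under $\mathbb Q$ the wealth is a martingale, so Jensen's inequality gives

$$
Y(t)=e^{-\beta(T-t)}\,\mathbb E^{\mathbb Q}\phi(X(T))\le e^{-\beta(T-t)}\phi(x),
$$

with equality for $\bar u\equiv0$. Hence $V(t,x)=-e^{-\beta(T-t)}\phi(x)$. The residual is $R=\frac12u^2V_{xx}\ge0$, in agreement with (9), and Theorem 4 yields

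$$
q(s)=e^{-(\beta+\theta^2/2)(s-t)-\theta(W(s)-W(t))},\qquad p(s)=-e^{-\beta(T-s)}\phi'(x)\,q(s),\qquad k(s)=-\theta p(s).
$$

Indeed $\bar H_x=0$ and $dp=-\theta p\,dW$, so these processes solve (8).

## 5. Concluding Remarks

Under (H1)–(H3) and $V\in C^{1,2}$, the backward adjoint equation is the derivative at $\varepsilon=0$ of the single identity (12). The proof uses no variational equation and never differentiates the HJB equation. From dynamic programming it needs only the inequality $R\ge0$.

The assumption $V\in C^{1,2}$ is needed to write (12). For nonsmooth value functions, the appropriate statements are the jet inclusions of [12, 13], which we do not reprove.
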